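# Oscillatory instability of a unique fixed point in the Sherrington–Kirkpatrick game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Galla added random biases to the Sherrington–Kirkpatrick game, and located the onset of instability by assuming that zero-frequency perturbations are the first to grow. We ask at what frequency learning actually loses stability. We consider continuous-time learning by a large number of players, with Gaussian elliptic couplings of correlation $-1<\Gamma\le0$ and independent Gaussian biases of non-zero variance. We prove that if the mean-field stability condition is strictly violated at any frequency, then with high probability every fixed point is unstable and learning converges only from a null set of initial conditions. Zero frequency is not always decisive. Take any bias strength, and let the memory-loss rate be a sufficiently small fixed multiple of $1+\Gamma$. For $\Gamma$ close enough to $-1$, the zero-frequency condition holds and the game has, with high probability, exactly one fixed point. This point is nevertheless unstable, through non-real eigenvalues only. For each $-1<\Gamma\le-1/2$, the zero-frequency condition also misses an unstable region once the bias is sufficiently strong.

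## I. Introduction

Players who adapt to one another in a complicated game need not settle down. Galla and Farmer [1] showed this for random games with two players and many actions. Garnier-Brun, Benzaquen and Bouchaud [2] found similar behaviour in the Sherrington–Kirkpatrick (SK) game, which has many players with two actions each.

Chan and Galla [3] derived the SK game from explicit payoff matrices. Their construction gives each player a random bias, or field. They report three regimes: a unique stable fixed point, many fixed points, and volatile motion. To find the edge of the first regime they follow [4] and assume that the lowest frequencies are the most unstable (Appendix C 2 of [3]). Without fields they confirm this using the elliptic law. With fields, players differ in how readily they respond, and that argument no longer applies.

There are reasons to examine the assumption. Complex leading eigenvalues occur on sparse antagonistic networks [5] and in dense networks with delays [6]. Spectral boundaries of dense heterogeneous matrices have been calculated in [7]. In those matrix ensembles the heterogeneity is prescribed. In the SK game it is produced by the fixed point, and so depends on the couplings.

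A second line of work counts fixed points. In the standard random models, the loss of stability comes with an explosion in their number [8], and for isotropic models they have been classified by stability [9]. Neural networks with the same equations as the SK game were studied in [10]. Touboul [11] recently obtained their mean number of fixed points rigorously, for independent couplings and no fields. Correlated couplings have been treated by approximate and replica methods [12]. To our knowledge, none of this work establishes a regime whose only fixed point has extensively many unstable directions.

Here we prove that nearly zero-sum SK games with Gaussian fields have such a regime. It lies inside the region that the condition of [3] classifies as stable.

Section II defines the model, and Sec. III sets out the mean-field quantities. Section IV states the results, and Sec. V discusses them. The proofs are in the appendices.

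## II. Model formulation

Player $i\in\{1,\dots,N\}$ has mean action $m_i=\tanh y_i$. In these variables the learning dynamics of [3], with $\sigma=1$ and memory-loss parameter $\lambda>0$, is

$$\dot y=-\mu y+Am+h,\qquad \mu=2\lambda. \tag{1}$$

Throughout, $-1<\Gamma\le0$ and $\Delta>0$. We write $\gamma=-\Gamma$ and $\delta=1+\Gamma$, and take

$$A=V+\sqrt\delta\,X .$$

The matrix $V$ is antisymmetric, with independent $\mathcal N(0,\gamma/N)$ entries above the diagonal. The matrix $X$ has independent $\mathcal N(0,1/N)$ entries, and the fields $h_i$ are independent $\mathcal N(0,\Delta^2)$. All three are independent.

Thus $A$ is the standard elliptic matrix with correlation $\Gamma$. It differs from the matrix in [3] in two conventions: the variance is $1/N$ rather than $1/(N-1)$, and the diagonal entries, of order $N^{-1/2}$, are kept. Neither affects the mean-field equations. Our theorems are for the ensemble defined here.

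The Jacobian of (1) is $AD-\mu$, where $D=\mathrm{diag}(1-m_i^2)$. Its eigenvalues with positive real part, counted with multiplicity, are the *unstable directions*. "With high probability" means with probability at least $1-e^{-cN}$ for large $N$, all other parameters being fixed.

## III. Mean-field analysis

### A. Response at non-zero frequency

Inside averages, $D$ denotes the scalar $1-m^2$. Given any distribution of $D\in[0,1]$, and $\mathrm{Re}\,z>0$, define

$$w=\frac{D}{z+\gamma GD},\qquad G(z)=\langle w\rangle,\qquad S(z)=\langle|w|^2\rangle . \tag{2}$$

The map $G\mapsto\langle w\rangle$ sends the half-plane $\mathrm{Re}\,G>-\mathrm{Re}\,z/2$ holomorphically into the compact set $\{\mathrm{Re}\,G\ge0,\ |G|\le2/\mathrm{Re}\,z\}$. It is therefore a strict contraction in the hyperbolic metric. Its unique fixed point is analytic in $z$, continuous in the distribution, and stable under small errors in the equation. For real $z$ it is real, non-increasing in $z$, and satisfies $\gamma G^2\le1$.

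Taking real parts in (2) gives

$$(1-\gamma S)\,\mathrm{Re}\,G=K\,\mathrm{Re}\,z,\qquad K=\langle|w|^2/D\rangle\ge S. \tag{3}$$

Since $|G|\le1/\mathrm{Re}\,z$, this bounds $1-\gamma S$ away from zero in terms of $\mathrm{Re}\,z$ alone.

### B. Fixed-point analysis

For $q,\chi\ge0$ put $v=q+\Delta^2$ and $\eta=\mu y+\gamma\chi m$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. If $\eta$ has this density, then $y$ has density

$$f_{q,\chi}(y)=(\mu+\gamma\chi D)\,\varphi_v(\eta).$$

The self-consistency relations of [3] are

$$q=\langle m^2\rangle,\qquad \chi=\Big\langle\frac{D}{\mu+\gamma\chi D}\Big\rangle=\int_{-1}^1\varphi_v(\mu\,\mathrm{artanh}\,m+\gamma\chi m)\,dm . \tag{4}$$

They have exactly one solution with $\chi\ge0$ (Appendix A 1). Unless stated otherwise, $\langle\cdot\rangle$, $G$ and $S$ refer to this solution, so that $G(\mu)=\chi$. **The stability condition of [3] is $S(2\lambda)<1$.** The expression $S(2\lambda+i\omega)$ also appears there, before $\omega$ is set to zero.

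We call $y\in\mathbb R^N$ *$\epsilon$-typical* if the empirical distribution function of its entries is uniformly within $\epsilon$ of that of $f_{q,\chi}$.

## IV. Stability diagram and dynamical behaviour

### A. Criterion for extensive instability

**Theorem 1.** *Let $-1<\Gamma\le0$, $\Delta>0$ and $\lambda>0$.*

*(a) For every $\epsilon>0$ there is $\rho>0$ such that, with high probability, every fixed point with at most $\rho N$ unstable directions is $\epsilon$-typical.*

*(b) Suppose $S(2\lambda+i\omega)>1$ for some real $\omega$. Then there is $\rho>0$ such that, with high probability, every fixed point has more than $\rho N$ unstable directions, and the initial conditions from which learning converges have Lebesgue measure zero.*

*(c) Suppose $S(2\lambda+i\omega)<1$ for all real $\omega$. Then for every $\rho>0$ there is $\epsilon>0$ such that, with high probability, every $\epsilon$-typical fixed point has at most $\rho N$ unstable directions.*

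Part (b) covers all fixed points, however many there are, and concerns infinite times at finite $N$. For $\Gamma=0$ we have $S(z)=\langle D^2\rangle/|z|^2$, so zero frequency is decisive. In competitive games this can fail.

### B. Nearly zero-sum games

Let $\xi$ be a standard Gaussian variable, and let $\theta>0$ be the unique solution of $\mathbb E(|\xi|/\theta-1)_+=\Delta^2$. Define

$$q_0=\mathbb E\min(1,\xi^2/\theta^2),\qquad \ell_\Delta=\tfrac38(1-q_0)^{3/2}.$$

**Theorem 2.** *Fix $\Delta>0$ and $\ell>0$, and set $\lambda=\ell(1+\Gamma)$. The following hold for all sufficiently small $1+\Gamma>0$.*

*(a) The zero-frequency condition $S(2\lambda)<1$ is satisfied.*

*(b) With high probability there is exactly one fixed point. It is $\epsilon$-typical, for any fixed $\epsilon>0$, and its Jacobian has no real eigenvalue $\ge0$.*

*(c) If $\ell<\ell_\Delta$, then $S(2\lambda+i\omega)>1$ for some $\omega\neq0$. Hence, with high probability, the unique fixed point has extensively many unstable directions, all non-real, and learning fails to converge from almost every initial condition.*

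Without fields the instability sets in at $\ell=1/2$ [3]. By part (a), the zero-frequency condition predicts that any field stabilises every fixed $\ell$ as $\Gamma\to-1$. However, $\ell_\Delta\to3/8$ as $\Delta\to0$. In these limits at least three quarters of the original unstable range remains unstable.

Equation (3) suggests the mechanism. It shows that $S(\mu+i\omega)>1$ precisely when $\delta\,\mathrm{Re}\,G>\mu K$. The left-hand side comes from the non-zero-sum part of the game, and the right-hand side is damping by memory loss. Nearly committed players, with $\mu\ll D\ll1$, respond fully to a static perturbation and make $K$ large. They are too slow to follow an oscillation, so their damping is lost at non-zero frequency.

### C. Strong random fields

The effect is not confined to the neighbourhood of $\Gamma=-1$.

**Theorem 3.** *Fix $-1<\Gamma\le-1/2$. For every sufficiently large $\Delta$ there is a non-empty open interval of $\lambda$ on which*

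$$S(2\lambda)<1<\sup_\omega S(2\lambda+i\omega).$$

*On this interval the conclusions of Theorem 1(b) hold.*

## V. Conclusions and discussion

Random biases can change the type of the instability in the SK game. Extensive instability is governed by $\sup_\omega S(2\lambda+i\omega)$, and this supremum need not be attained at $\omega=0$. In nearly zero-sum games this separates two phenomena that usually occur together: learning fails although the number of fixed points is still one.

Several questions remain. We have not identified the attractor in this regime, which could be periodic, quasi-periodic or chaotic. Theorem 1(c) does not exclude a sub-extensive number of unstable directions, and does not assert convergence. We prove the existence of a typical fixed point, and uniqueness, only in the setting of Theorem 2. The stability analysis of the grand-canonical game in [3] is also carried out at zero frequency, and it would be natural to re-examine it.

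## Appendix A: Further details of the mean-field analysis

### 1. The solution of (4) is unique

Take any solution of (4) and a real $z\ge\mu$. For $k=0,1,2$ define

$$a_k=\frac{\langle\eta^km^{2-k}w\rangle}{v},\qquad \kappa(z)=a_1+\frac{\gamma a_0(G-a_2)}{1+\gamma a_1}.$$

We have $w(\mu)=\partial m/\partial\eta$, so integration by parts gives $\langle\eta m\rangle=v\chi$. Hence $G^2\le\chi^2\le q/v<1$.

The function $w$ decreases with $|\eta|$, whereas $\eta m$ and $m^2$ increase. Chebyshev's association inequality therefore gives $a_1\le\chi G$ and $a_0\le G$. Also $a_1^2\le a_0a_2$ by Cauchy–Schwarz. Thus

$$(1+\gamma a_1)(1-\kappa)=1-\delta a_1-\gamma a_0G+\gamma(a_0a_2-a_1^2)\ge1-\chi^2>0. \tag{A1}$$

At fixed $v$ the integral in (4) is non-increasing in $\chi$. The second equation therefore has a unique root $\chi(v)$, which is smooth in $v$. Let $Q(v)$ be the corresponding value of $\langle m^2\rangle$. Using $\partial_\chi m=-\gamma mw$ at fixed $\eta$, with $z=\mu$, we obtain

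$$\chi'=\frac{a_2-\chi}{2v(1+\gamma a_1)},\qquad Q'=a_1-2\gamma va_0\chi'=\kappa(\mu).$$

The function $Q(v)+\Delta^2-v$ is positive at $v=\Delta^2$ and negative at $v=1+\Delta^2$. By (A1) its derivative is negative at every zero. It therefore has exactly one zero.

### 2. Proof of Theorem 2(a)

Here $\mu=2\ell\delta$, and we may assume $\gamma\ge1/2$. Let $c_\Delta$ be the minimum of $\varphi_v(3)$ over $\Delta^2\le v\le1+\Delta^2$. Fix $d\in(0,1)$ with $\frac12\ell c_\Delta\ln(1/d)\ge2/\ell+1$, and put $H=D^{-1}\mathbf 1_{D\ge d}$. Take $\delta$ so small that

$$\delta/\gamma\le d^4,\qquad \mu\,\mathrm{artanh}\sqrt{1-d}\le1. \tag{A2}$$

For *any* distribution of $D$ we claim that

$$S(z)\ge1\text{ for some real }z\ge\mu\quad\Longrightarrow\quad 2\ell\le G(\mu)\le\sqrt2\ \text{ and }\ \langle H\rangle\le2/\ell. \tag{A3}$$

Indeed, (3) gives $\delta G(z)\ge zK\ge z$, so $G(\mu)\ge G(z)\ge2\ell$. For $D\ge d$ we then have $\gamma GD\ge z$, and hence $w\ge1/(2\gamma G)$. Therefore $\langle H\rangle\le4\gamma^2G^2K\le2\gamma^2G^3/\ell$. The bound $\gamma G^2\le1$ completes the proof of (A3).

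On the other hand, let $0\le q\le1$ and $\ell\le\chi\le2$. On $\{D\ge d\}$ we have $|\eta|\le3$, so the density of $m$ under $f_{q,\chi}$ is at least $\ell c_\Delta/2$ there. Since $\int_{D\ge d}dm/D\ge\ln(1/d)$,

$$\int Hf_{q,\chi}\,dy\ge2/\ell+1. \tag{A4}$$

Comparing (A3) with (A4) shows that the mean-field solution has $S(z)<1$ for **all** real $z\ge\mu$. ∎

### 3. Proof of Theorem 2(c)

We first show that $q\to q_0$ as $\delta\to0$. Let $(v_*,\chi_*)$ be a limit point of $(v,\chi)$. By (4), $\chi_*>0$ and $\chi_*^2=\mathbb P(|\xi|<\theta_*)$, where $\theta_*=\chi_*/\sqrt{v_*}$. In the limit, $m$ is $\xi/\theta_*$ clipped to $[-1,1]$. Evaluating the Gaussian integrals gives

$$\Delta^2=v_*-\langle m^2\rangle=\mathbb E(|\xi|/\theta_*-1)_+ .$$

So $\theta_*=\theta$ and $q\to q_0$.

Now suppose $S\le1$ on the line $z=\mu+i\omega$. Then $\delta\,\mathrm{Re}\,G\le\mu K$ there. The function $g(z)=\langle(z+\gamma GD)^{-1}\rangle$ satisfies $\mathrm{Re}\,g\ge\gamma K\,\mathrm{Re}\,G$. Hence

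$$\gamma\delta\,(\mathrm{Re}\,G)^2\le\mu\,\mathrm{Re}\,g. \tag{A5}$$

Both $g$ and $G$ are analytic with positive real part in the right half-plane. As $z\to+\infty$, we have $g\sim1/z$ and

$$G=\frac{1-q}{z}-\frac{\gamma(1-q)\langle D^2\rangle}{z^3}+o(z^{-3}).$$

By the Herglotz representation, $\int\mathrm{Re}\,g\,d\omega=\pi$ and $G(z)=\int(z-is)^{-1}\nu(ds)$. Here $\nu$ is a symmetric positive measure with mass $1-q$ and second moment at most $(1-q)^2$.

Thus $G$ is the Laplace transform of

$$\hat G(t)=\int\cos(st)\,\nu(ds)\ge(1-q)\big[1-(1-q)t^2/2\big].$$

We integrate (A5) over $\omega$ and use Plancherel's theorem. Keeping only $t\le\sqrt{2/(1-q)}$ in the resulting integral, we find

$$2\ell\ge\gamma\int_0^\infty e^{-2\mu t}\hat G(t)^2\,dt\ge\frac{8\sqrt2}{15}(1-q_0)^{3/2}-o(1).$$

Since $8\sqrt2/15>3/4$, this is impossible for $\ell<\ell_\Delta$ and small $\delta$. The frequency at which $S>1$ is non-zero by part (a). The remaining assertions follow from Theorems 1(b) and 2(b). ∎

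### 4. Proof of Theorem 3

Define $e=\mu/(\mu+\gamma\chi D)$ and the weighted average $[F]=\langle w(\mu)F\rangle/\chi$. With $z=\mu\zeta$ and $\tilde G=G/\chi$, Eq. (2) becomes

$$\tilde G=\Big[\frac1{\zeta e+\tilde G(1-e)}\Big],\qquad \gamma S=\Big[\frac{1-e}{|\zeta e+\tilde G(1-e)|^2}\Big]. \tag{A6}$$

Fix $u>0$, set $\mu=\gamma\sqrt{2/\pi}/(u\Delta)$, and let $\Delta\to\infty$. By (4) and dominated convergence, $\gamma\chi/\mu\to u$, and the weighted distribution of $m$ tends to the uniform distribution on $[-1,1]$. Since $e$ stays bounded away from zero, the contraction argument of Sec. III A allows us to pass to the limit in (A6).

We may therefore take $e=1/(1+u-um^2)$ with $m$ uniform. Write $e_k=[e^k]$ and $b=1/(1+u)$. Integrating the derivative of $me^k$ over $m$, for $k=1,2$, gives

$$2e_2=b(1+e_1),\qquad4e_3=b(1+3e_2). \tag{A7}$$

Put $\zeta=1+is$. Expanding the first equation of (A6), we find that its denominator is

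$$1+isL-s^2\frac{(1-e)[L^2]}{2-e_1}+O(s^3),\qquad L=\frac{2e-e_1}{2-e_1}.$$

It follows that $\gamma S=1-e_1+s^2\mathcal P/(2-e_1)^3+O(s^3)$, where

$$\mathcal P=(2-e_1)(4e_3-4e_1e_2+e_1^3)+(4e_2-3e_1^2)(2e_2-3e_1).$$

As $u$ increases, $e_1$ decreases continuously from $1$ to $0$. Choose $u$ with $e_1=\delta$, so that $S=1$ at $s=0$. By (A7),

$$\mathcal P=\tfrac12(1+\delta)(10+\delta)\,b^2-(\delta^3+11\delta^2+11\delta-2)\,b+\delta^3(11-\delta).$$

For $\delta\le1/8$ all three terms are positive. For $1/8\le\delta\le1/2$ we use the discriminant in $b$, which is

$$3\delta^6+22\delta^5-79\delta^4+18\delta^3+77\delta^2-44\delta+4.$$

It is negative at both endpoints, with values $-0.27\ldots$ and $-45/64$. It is convex between them, because its second derivative is at least $154-256\delta$. Hence $\mathcal P>0$ for all $0<\delta\le1/2$.

So $S>1$ at some small $s\neq0$. Decreasing $u$ slightly preserves this and makes $S<1$ at $s=0$. Both strict inequalities persist for large finite $\Delta$. They also persist for nearby $\lambda$, since the unique solution of (4) is continuous in $\lambda$. ∎

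## Appendix B: Determinants of random matrices

We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$. Constants $c,C>0$ may depend on the parameters and on fixed tolerances, but not on $N$ or $y$. An event is *negligible* if its probability is at most $Ce^{-cN^2}$.

With high probability, $|h|\le2\Delta\sqrt N$ and the event $\Omega=\{\|V\|,\|X\|\le3\}$ occurs. All fixed points then lie in the ball $\mathcal B=\{|y|\le(6+2\Delta)\sqrt N/\mu\}$. From now on $y\in\mathcal B$. A subscript $y$, as in $q_y$, $S_y$ and $\chi_y=G_y(\mu)$, means that averages are taken over the entries of $y$.

### 1. The antisymmetric part

The following is a version of Pastur's equation [13].

**Lemma 1.** *Let $Z$ be diagonal with $\mathrm{Re}\,Z_{ii}\ge x_0>0$, and let $R=(Z-V)^{-1}$. Define $G=\mathrm{tr}(Z+\gamma G)^{-1}$ and $S=\mathrm{tr}|Z+\gamma G|^{-2}$. Outside a negligible event, and uniformly in $Z$, the relations*

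$$\mathrm{tr}R\approx G,\qquad\mathrm{tr}RR^*\approx\frac S{1-\gamma S},\qquad\frac{\ln|\det(Z-V)|}N\approx\mathrm{Re}\Big[\mathrm{tr}\ln(Z+\gamma G)-\frac{\gamma G^2}2\Big]$$

*hold within any fixed tolerance.*

*Proof.* Antisymmetry gives $\|R\|\le1/x_0$. The left-hand sides are therefore $O(N^{-1/2})$-Lipschitz in the Hilbert–Schmidt norm of $V$. By Gaussian concentration it suffices to compute their means.

Integration by parts in $(Z-V)R=I$ and $(Z-V)RR^*=R^*$ gives, up to $O(1/N)$ in operator norm,

$$(Z+\gamma\,\mathbb E\,\mathrm{tr}R)\,\mathbb ER=I,\qquad(Z+\gamma\,\mathbb E\,\mathrm{tr}R)\,\mathbb ERR^*=(1+\gamma\,\mathbb E\,\mathrm{tr}RR^*)\,\mathbb ER^*.$$

The arguments of Sec. III A apply to any such $Z$, and yield the first two relations. The third is exact at $\gamma=0$. The $\gamma$-derivative of the mean of its left-hand side is $\frac12\mathrm{Re}\,\mathbb E(\mathrm{tr}R)^2+O(1/N)$, and that of its right-hand side is $\frac12\mathrm{Re}\,G^2$. ∎

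We now take $Z=zD^{-1}$, $B=Z-V$ and $T=\sqrt\delta R$, and define

$$Y(z)=\frac{\det(z-AD)}{\det(z-VD)}=\det(I-TX).$$

The spectrum of $VD$ is imaginary. So $Y$ is analytic for $\mathrm{Re}\,z>0$, and its zeros there are the eigenvalues of $AD$. From $R=D^{1/2}(z-D^{1/2}VD^{1/2})^{-1}D^{1/2}$ we also get $\|\partial_zR\|\le(\mathrm{Re}\,z)^{-2}$.

By Lemma 1, $\tau:=\mathrm{tr}\,T^*T\approx\delta S_y/(1-\gamma S_y)$. This last expression lies on the same side of $1$ as $S_y$.

### 2. Conditioning on a fixed point

For fixed $y$, the vector $Am+h$ is centred Gaussian with covariance $\Sigma=v_yI-\gamma mm^{\mathsf T}/N$, where $v_y=q_y+\Delta^2$. Let $p(y)$ be its density at $\mu y$. Let $\mathbb P_y$ be the law of $(V,X)$ given $Am+h=\mu y$.

The density of $\mathbb P_y$ relative to $\mathbb P$ is at most $(2\pi\Delta^2)^{-N/2}/p(y)\le e^{CN}$. **Negligible events therefore remain negligible under $\mathbb P_y$.**

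Put $v_1=\delta q_y+\Delta^2$ and $r=(\mu y-Vm)/v_1$. Under $\mathbb P_y$, and given $V$, the matrix $X$ has mean $\sqrt\delta\,rm^{\mathsf T}/N$. Its rows are independent Gaussian vectors with covariance $N^{-1}(I-\delta mm^{\mathsf T}/(Nv_1))$, which lies between $cI/N$ and $I/N$.

**Lemma 2.** *If $\|V\|\le3$, then*

$$\mathbb E_y\big[|Y(z)|^2\,\big|\,V\big]\le CN^2\min\big\{\max(1,\tau)^N,\ \det(I+T^*T)\big\}.$$

*Proof.* The function $|Y|^2$ is convex in each row of $X$. Raising the row covariances to $I/N$ can therefore only increase its mean.

The mean of $X$ has rank one and bounded norm. It shifts one standard Gaussian coordinate by $O(\sqrt N)$, and $Y$ is affine in that coordinate. Removing the shift costs a factor of at most $CN$.

For unconditioned $X$, distinct minors are orthogonal. The Cauchy–Binet formula gives, as in [11],

$$\mathbb E\big[|Y|^2\,\big|\,V\big]=\sum_{k=0}^N\frac{k!}{N^k}E_k ,$$

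where $E_k$ is the $k$th elementary symmetric function of the eigenvalues of $T^*T$. Each term is at most $\min(\tau^k,E_k)$. ∎

**Lemma 3.** *Fix $z$ with $\mathrm{Re}\,z=\mu$, and $\epsilon>0$. If $S_y(z)\ge1+\epsilon$, then $\mathbb P_y(|Y(z)|\le e^{cN})\le e^{-cN}$ for large $N$.*

*Proof.* We first regularise the determinant and use a heat flow, an idea taken from [14]. Work under $\mathbb P$, with $V$ fixed and $\tau\ge1+c$; the other values of $V$ are negligible. Set

$$M_t=B-\sqrt tX,\qquad F(t,s)=\mathrm{tr}\ln(M_t^*M_t+s^2),\qquad Q=(M_t^*M_t+s^2)^{-1}.$$

The heat equation gives

$$\partial_t\mathbb EF=\mathbb E(s\,\mathrm{tr}Q)^2-N^{-2}\,\mathrm{Re}\,\mathbb E\sum_{ij}(M_tQ)_{ij}^2\ge\tfrac14(\partial_s\mathbb EF)^2-\frac1{4Ns^2}.$$

Let $a>0$. Along the line $s=s_0+a(\delta-t)$, the derivative of $\mathbb EF$ is thus at least $-a^2-1/(4Ns_0^2)$. Hence

$$\mathbb EF(\delta,s_0)-\frac2N\ln|\det B|\ge\mathrm{tr}\ln(I+\delta a^2T^*T)-\delta a^2-o(1).$$

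The right-hand side is at least $\delta a^2(\tau-1)-Ca^4-o(1)$. For small $a$ this exceeds a constant $3c_1>0$ that does not depend on $s_0$. By concentration, with $M=M_\delta$,

$$|Y|^2\Lambda\ge e^{2c_1N},\qquad\Lambda=\det\big(I+s_0^2(M^*M)^{-1}\big), \tag{B1}$$

outside a negligible event.

It remains to bound $\Lambda$ under $\mathbb P_y$. By Cauchy–Binet,

$$\Lambda=\sum_ks_0^{2k}\sum_{|I|=|J|=k}|\det(M^{-1})_{IJ}|^2 .$$

Given $V$, the matrix $M$ contains an independent summand $\sqrt{c/N}\,\Xi$, where $\Xi$ has independent standard real Gaussian entries. The inverse of $(M^{-1})_{IJ}$ is a Schur complement. It equals $\sqrt{c/N}\,\Xi_{JI}$ plus a complex matrix independent of $\Xi_{JI}$.

The modulus of its determinant is the product of the distances of each row from the span of the preceding rows. Conditionally, these distances have the form $\sqrt{c/N}\,|P(b+\xi)|$. Here $\xi$ is a standard real Gaussian vector, $b$ is fixed, and $P$ is a complex orthogonal projection of rank $j=k,\dots,1$.

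The matrix $\mathrm{Re}\,P$ has trace $j$ and eigenvalues in $[0,1]$, so

$$\mathbb Ee^{-t|P(b+\xi)|^2}\le\det(I+2t\,\mathrm{Re}\,P)^{-1/2}\le(1+2t)^{-j/2}.$$

Integrating against $t^{-3/4}dt$ gives $\mathbb E|P(b+\xi)|^{-1/2}\le Cj^{-1/4}$. Therefore

$$\mathbb E_y\Lambda^{1/4}\le\sum_k(C\sqrt{s_0})^k\binom Nk^2\Big(\frac{N^k}{k!}\Big)^{1/4}\le\sum_k(C\sqrt{s_0})^k\Big(\frac{N^k}{k!}\Big)^3\le e^{Cs_0^{1/6}N}.$$

For small $s_0$, Markov's inequality gives $\Lambda\le e^{c_1N}$ with probability at least $1-e^{-cN}$. Combining this with (B1) proves the lemma. ∎

**Lemma 4.** *Fix $\epsilon>0$, a point $z$ with $\mathrm{Re}\,z=\mu$, and a real $x>6$. There is $\rho>0$ such that, on $\Omega$ and outside a negligible event:*

*(i) $|Y(x)|\ge e^{-\epsilon N}$;*

*(ii) if $AD-\mu$ has at most $\rho N$ unstable directions, then $|Y(z)|\le e^{\epsilon N}$.*

*Proof.* Let $t_k=\mathrm{tr}(AD)^k-\mathrm{tr}(VD)^k$. Each monomial in $t_k$ contains a factor $X$. Integrating that factor by parts gives $\mathbb Et_k=O(1/N)$, and the Poincaré inequality gives variance $O(N^{-2})$. On $\Omega$, $t_k$ is $O(N^{-1/2})$-Lipschitz. Concentration of a Lipschitz extension shows that, on $\Omega$, $|t_k|\le\rho$ for all $k\le1/\rho$ outside a negligible event.

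Part (i) now follows from $N^{-1}\ln Y(x)=-\sum_kt_k/(kx^k)$.

Suppose (ii) failed for a sequence of matrices obeying these bounds, with $\rho\to0$. Along a subsequence, the eigenvalue distributions of $AD$ and $VD$ converge. The first limit is supported in $\{\mathrm{Re}\le\mu\}$ and the second on the imaginary axis.

The limits have equal moments, so their logarithmic potentials $U_1$ and $U_2$ agree near infinity. Being harmonic, the potentials agree on all of $\{\mathrm{Re}>\mu\}$. For $t>0$, upper semicontinuity gives

$$\limsup\frac{\ln|Y(z)|}N\le U_1(z)-U_2(z)\le U_1(z+t)-U_2(z)=U_2(z+t)-U_2(z).$$

Letting $t\to0$ gives a contradiction. ∎

## Appendix C: Counting fixed points

### 1. The first moment

Let $U\subset\mathcal B$, and let $\mathcal E_y$ be an event for $(V,X)$. We count, on $\Omega$, the fixed points $y\in U$ for which $\mathcal E_y$ occurs. Apply the area formula to $y\mapsto\mu y-Am$ and average over $h$. This gives the Kac–Rice expression

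$$\int_Up(y)\,\mathbb E_y\big[|\det(\mu-AD)|;\,\mathcal E_y\cap\Omega\big]\,dy$$

for their mean number.

On $\Omega$ the determinant is at most $e^{CN}$, and so is $\int_{\mathcal B}p$. Negligible events thus contribute $O(e^{-cN^2})$. We discard them, and leave the restriction to $\Omega$ implicit. By Lemma 1, for any $\epsilon'>0$ the mean number is at most

$$e^{\epsilon'N}\int_UW(y)\,\mathbb E_y\big[|Y(\mu)|;\,\mathcal E_y\big]\,dy,\qquad W=p(y)\,e^{-N\gamma\chi_y^2/2}\prod_i(\mu+\gamma\chi_yD_{ii}). \tag{C1}$$

We insert $\Sigma^{-1}=v_y^{-1}(I+\gamma mm^{\mathsf T}/(Nv_1))$ and complete the square. This gives the identity

$$W(y)=\sqrt{\frac{v_y}{v_1}}\,\exp\Big[-\frac{N\gamma}{2v_yv_1}\Big(\frac{\mu\,y^{\mathsf T}m}N-\chi_yv_1\Big)^2\Big]\prod_if_{q_y,\chi_y}(y_i).$$

The exponential is at most one, because $\Gamma\le0$.

Round $(q_y,\chi_y)\in[0,1]\times[0,1/\mu]$ to a grid of mesh $1/N$. The derivatives of $\ln f_{q,\chi}(y_i)$ in $q$ and $\chi$ are $O(1+y_i^2)$, so rounding changes the product by a bounded factor. Hence

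$$\int_UW\le CN^2\max_{q,\chi}\,\mathbb Q_{q,\chi}\big(y\in U,\ |q_y-q|\le1/N,\ |\chi_y-\chi|\le1/N\big), \tag{C2}$$

where under $\mathbb Q_{q,\chi}$ the $y_i$ are independent with density $f_{q,\chi}$. We deduce that

$$\int_{\mathcal B}W\le CN^2,\qquad\int_{y\in\mathcal B\text{ not }\epsilon\text{-typical}}W\le e^{-cN}. \tag{C3}$$

To see the second bound, first let $(q,\chi)$ lie outside a small neighbourhood of the unique solution of (4). One of the two equations then fails by a fixed margin. Their empirical versions hold up to $O(1/N)$ on the event in (C2), so Hoeffding's inequality applies. Inside the neighbourhood, the Dvoretzky–Kiefer–Wolfowitz inequality makes atypical $y$ exponentially unlikely.

### 2. Proof of Theorem 1

In each part we show that the mean number of offending fixed points is exponentially small.

(a) By Lemma 4, for small $\rho$ a point with at most $\rho N$ unstable directions has $|Y(\mu)|\le e^{\epsilon'N}$. By (C1) and (C3), the mean number of such points that are not $\epsilon$-typical is at most $e^{(2\epsilon'-c)N}$. The constant $c$ does not depend on $\epsilon'$, so we can take $\epsilon'<c/2$.

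(b) Let $z_0=\mu+i\omega$ satisfy $S(z_0)>1$. Choose $\epsilon$ so that $S_y(z_0)\ge1+c$ for all $\epsilon$-typical $y$. Atypical points are covered by (a).

For small $\rho$, a point with at most $\rho N$ unstable directions has both $|Y(\mu)|\le e^{\epsilon'N}$ and $|Y(z_0)|\le e^{\epsilon'N}$. For typical $y$ and small $\epsilon'$, Lemma 3 bounds the probability of the second inequality by $e^{-cN}$. The mean number of these points is thus at most $CN^2e^{(2\epsilon'-c)N}$.

By Sard's theorem the fixed points are almost surely non-degenerate, and hence finite in number. Trajectories of (1) are bounded, so if $m(t)$ converges, then $y(t)$ converges to a fixed point. The centre-stable manifold theorem [15] implies that a fixed point with an unstable direction attracts only a set of measure zero.

(c) The function $S$ is continuous and subharmonic, and tends to zero at infinity in $\{\mathrm{Re}\,z\ge\mu/2\}$. So $S\le1-c$ on a half-plane $\{\mathrm{Re}\,z\ge\mu'\}$ with $0<\mu'<\mu$.

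In this half-plane choose two concentric discs with real centre $x>6$, the smaller of which contains $\{|z|\le6,\ \mathrm{Re}\,z\ge\mu\}$. Let $y$ be $\epsilon$-typical with $\epsilon$ small. Lemma 1, applied on a finite net, gives $\tau\le1$ on the outer circle and at $z=\mu$.

Suppose there are more than $\rho N$ unstable directions. Jensen's formula and Lemma 4(i) then force the average of $|Y|^2$ over the outer circle to exceed $e^{cN}$. By Lemma 2 this has exponentially small probability under $\mathbb P_y$. The Cauchy–Schwarz inequality in (C1), with Lemma 2 at $z=\mu$, finishes the proof. ∎

## Appendix D: Uniqueness of the fixed point

### 1. Absence of real unstable eigenvalues

**Lemma 5.** *Suppose $S(z)<1$ for all real $z\ge\mu$. For small $\epsilon$ and every $\epsilon$-typical $y\in\mathcal B$, the $\mathbb P_y$-probability that $\Omega$ occurs and $AD$ has a real eigenvalue $\ge\mu$ is at most $e^{-cN}$ for large $N$.*

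*Proof.* Fix a real $z\in[\mu,6]$. We show that $\|(I-TX)^{-1}\|\le C$ on $\Omega$, except with probability $e^{-cN}$, with constants uniform in $z$. Since $TX$ is Lipschitz in $z$ on $\Omega$, a finite net then proves the lemma. Let $\Pi$ be the orthogonal projection onto $m$.

*The direction $m$.* Put $x=R^{\mathsf T}m$, so that $(Z+V)x=m$. Define $\alpha=x^{\mathsf T}m/N$ and $\beta=x^{\mathsf T}r/N$. By Appendix B 2, and given $V$,

$$\det(I-TX\Pi)=1-\delta\beta+\text{a centred Gaussian of variance }O(1/N). \tag{D1}$$

Under $\mathbb P_y$, the law of $V$ is its original law reweighted by $e^{-|\mu y-Vm|^2/(2v_1)}$. It is Gaussian with no larger covariance, and

$$\mathbb E_y[V_{ij}F]=\frac\gamma N\,\mathbb E_y\big[\partial_{ij}F+(r_im_j-r_jm_i)F\big]. \tag{D2}$$

Here $\partial_{ij}$ varies $V_{ij}=-V_{ji}$. Taking $F=m_j$ and summing over $j$ gives $\mathbb E_yr=\Sigma^{-1}\mu y$.

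In particular, $|Vm|\le C\sqrt N$ except with probability $e^{-cN}$. On this set $\alpha$ and $\beta$ are $O(1)$-Lipschitz. They therefore lie within any fixed tolerance of their means, except with probability $e^{-cN}$.

In the following calculation $\alpha$ and $\beta$ denote these means. The symbol $\simeq$ allows errors that vanish as $N\to\infty$ and $\epsilon\to0$, with vector norms divided by $\sqrt N$. Let $\eta=\mu y+\gamma\chi m$, now a vector. Typicality and $y\in\mathcal B$ give $m^{\mathsf T}\eta/N\simeq v\chi$. Hence $\Sigma\eta\simeq v\mu y$ and $\mathbb E_yr\simeq\eta/v$.

Taking $F=x_j$ in (D2), and using Lemma 1, we obtain

$$\mathbb E_yVx\simeq\gamma\big(G\,\mathbb E_yx+\alpha\eta/v-\beta m\big),\qquad\mathbb E_yx\simeq(Z+\gamma G)^{-1}\big[(1+\gamma\beta)m-\gamma\alpha\eta/v\big].$$

Antisymmetry gives $v_1\beta=\mathbb E_y(\mu y^{\mathsf T}x+m^{\mathsf T}Vx)/N$. With the first relation this becomes $v\beta\simeq\eta^{\mathsf T}\mathbb E_yx/N+\gamma G\alpha$. The second relation then yields, in the notation of Appendix A 1,

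$$(1+\gamma a_1)\,\alpha\simeq(1+\gamma\beta)\,va_0,\qquad v\beta\simeq(1+\gamma\beta)\,va_1+\gamma\alpha(G-a_2).$$

Eliminating $\alpha$ gives $\beta\simeq(1+\gamma\beta)\kappa$. By (A1),

$$1-\delta\beta\simeq\frac{1-\kappa}{1-\gamma\kappa}\ge c .$$

The matrix $TX\Pi$ has rank one. So (D1) implies $\|(I-TX\Pi)^{-1}\|\le C$ whenever $\|X\Pi\|\le3$, except with probability $e^{-cN}$.

*The remaining directions.* Given $V$ and $X\Pi$, we can write $X(I-\Pi)=X'(I-\Pi)$ with an unconditioned copy $X'$ of $X$. Set $T_1=(I-TX\Pi)^{-1}T$ and $T'=(I-\Pi)T_1$. Then

$$(I-TX)^{-1}=\big[I+T_1(I-X'T')^{-1}X(I-\Pi)\big](I-TX\Pi)^{-1}.$$

It suffices to bound the least singular value of $I-X'T'$ from below. The matrix $T'$ is bounded and differs from $T$ by rank at most two, so $\mathrm{tr}\,T'^{\mathsf T}T'\le1-c$.

We use Gordon's min–max inequality [16], applied to $\min_{|\xi|=1}\max_{|u|=1}u^{\mathsf T}(I-X'T')\xi$. For independent $g_1,g_2\sim\mathcal N(0,I/N)$ it states that

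$$\mathbb P\big(s_{\min}(I-X'T')<t\big)\le2\,\mathbb P\Big(\min_{|\xi|=1}\big\{|\xi'|-g_2^{\mathsf T}T'\xi\big\}\le t\Big),\qquad\xi'=\xi-|T'\xi|\,g_1 .$$

There is $\tau_1<1$ such that, for any fixed $\epsilon'>0$ and except with probability $e^{-cN}$,

$$|T'g_1|\le\tau_1,\qquad|T'^{\mathsf T}g_2|\le\tau_1,\qquad|g_1|\le2,\qquad|g_2^{\mathsf T}T'g_1|\le\epsilon'.$$

Then $|T'\xi|\le C|\xi'|+\tau_1|T'\xi|$. Hence $|T'\xi|\le C|\xi'|$, and $1=|\xi|\le C|\xi'|$. It follows that

$$|\xi'|-g_2^{\mathsf T}T'\xi\ge(1-\tau_1)|\xi'|-C\epsilon'\ge c$$

for small $\epsilon'$. ∎

### 2. Proof of Theorem 2(b)

Take $d$ and $\delta$ as in Appendix A 2, so that Lemma 5 applies. Let $\epsilon$ be small. We exclude three classes of fixed points using (C1).

*Points with $S_y(\mu)\ge1$.* By (A3), these have $2\ell\le\chi_y\le\sqrt2$, and their empirical mean of $H$ is at most $2/\ell$. Since $0\le H\le1/d$, Hoeffding's inequality with (A4) and (C2) bounds their total weight $\int W$ by $CN^2e^{-2d^2N}$.

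At $z=\mu$ the matrix $B+B^{\mathsf T}$ is positive definite. So $B^{\mathsf T}B+\delta\le(B+\sqrt\delta)^{\mathsf T}(B+\sqrt\delta)$, and

$$\det(I+T^{\mathsf T}T)^{1/2}\le\frac{\det(B+\sqrt\delta)}{\det B}\le e^{N(\sqrt{\delta/\gamma}+\epsilon')}.$$

The last step uses Lemma 1: under a shift $Z\to Z+t$, its expression for the log-determinant has derivative $G\le\gamma^{-1/2}$. By (A2), $\sqrt{\delta/\gamma}\le d^2$. Lemma 2 now shows that the mean number of these points is exponentially small.

*Points with $S_y(\mu)<1$ that are not $\epsilon$-typical.* Lemmas 1 and 2 give $\mathbb E_y|Y(\mu)|\le e^{\epsilon'N}$ for any $\epsilon'>0$. The second bound in (C3) excludes these points.

*Typical points at which $AD$ has a real eigenvalue $\ge\mu$.* These are excluded by Lemmas 2 and 5, the Cauchy–Schwarz inequality, and the first bound in (C3).

With high probability, every fixed point is therefore $\epsilon$-typical, and its Jacobian has no real eigenvalue $\ge0$. In particular $\det(\mu-AD)>0$ at every fixed point.

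The map $y\mapsto\mu y-Am$ is a bounded perturbation of $\mu y$, so its Brouwer degree is one. Each fixed point contributes $+1$ to this degree. There is thus exactly one. ∎
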